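\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Cert}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{Beyond Order One, Exact Optimality Checks for Moment Relaxations Are as Hard as Semidefinite Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

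\begin{document}
\maketitle

\begin{abstract}
Hybrid methods for polynomial optimization locate a minimizer with a roughly solved moment relaxation, and refine it with Newton's method.
They can stop once the refined point is known to be optimal for the relaxation.
For quadratic problems with independent active gradients, this check is a matter of linear algebra at order one.
We prove that at every fixed order $r\ge2$, the exact check is polynomial-time equivalent to general semidefinite feasibility.
This holds even for minimizing, over the unit ball, a quartic so close to $\|z\|^2$ that every feasible point is an approximate zero of its gradient in Smale's sense.
The proof shows that every compact spectrahedron is affinely isomorphic to the Gram spectrahedron of a quartic form, and then makes the form convex by adding variables.
As a consequence, deciding whether a quartic form is a sum of squares is also equivalent to semidefinite feasibility, even for convex forms.
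Unconditionally, the order-two certificates of our problems may require any prescribed real number field, or superpolynomially many bits.
\end{abstract}

\section{Introduction}

\subsection{Context: stopping a hybrid method}

This paper is about certifying solutions of Polynomial Optimization Problems (POP)
\begin{equation}\label{eq:POP}
  f^\star=\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad g_i(x)\ge0\ \ (i\in\I),\qquad g_i(x)=0\ \ (i\in\E).
\end{equation}
The moment hierarchy \cite{Las} gives lower bounds $\rho_r\le f^\star$, each of which is the value of a semidefinite program (SDP).
These programs are expensive to solve accurately.
Aspman, Bareilles, Kungurtsev, Mare\v{c}ek and Tak\'a\v{c} \cite{ABKMT} therefore solve them only roughly, estimate the active constraints, and pass to Newton's method when Smale's $\alpha$-test succeeds.
They obtain quadratic convergence to a unique global minimizer, under a constraint qualification and a second-order condition \cite[Th.~5.1]{ABKMT}.

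One step of their algorithm is left open.
The limit $\hat x$ of Newton's method may be a stationary point other than the global minimizer, so a test of global optimality is needed.
The general test suggested in \cite[Sec.~5.1]{ABKMT} is whether the moments of $\hat x$ are optimal for a relaxation, that is, whether
\begin{equation}\label{eq:check}
  \rho_r=f(\hat x).
\end{equation}
The authors point out the challenge of doing this more cheaply than by solving the SDP.
There is reason for hope: the candidate moment matrix is known, it has rank one, and Newton's method also supplies the multipliers.
Xu et al.\ \cite{Xu} use the candidate to obtain a sufficient test that only requires linear programming.

We show that, from order two on, this information does not help in the worst case.
Our benchmark is \emph{semidefinite feasibility}: given rational symmetric $N\times N$ matrices $A_0,\dots,A_m$, decide whether the linear matrix inequality (LMI)
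\begin{equation}\label{eq:LMI}
  A(t)=A_0+t_1A_1+\dots+t_mA_m\succeq0
\end{equation}
has a real solution.
No polynomial-time algorithm is known for this problem \cite{Ram}, and the comparison of numbers given by arithmetic circuits reduces to it \cite{TV}.

\begin{example}[A one-point spectrahedron]\label{ex:toy}
We follow the constructions on the LMI
\[
  \begin{pmatrix}1&t\\t&1/2\end{pmatrix}\oplus\begin{pmatrix}2t&1\\1&t\end{pmatrix}\succeq0 .
\]
The first block says that $|t|\le1/\sqrt2$, and the second that $t\ge1/\sqrt2$.
This irrational solution will reappear in every order-two certificate of a strongly convex problem with rational data and minimizer $0$.
\end{example}

\subsection{Gram spectrahedra and convex forms}

Two topics in convex algebraic geometry enter the proof.

\paragraph{Gram spectrahedra}
The decompositions of a form as a sum of squares (SoS) are described by its positive semidefinite Gram matrices \cite{CLR}.
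These make up a compact spectrahedron; see the survey \cite{CPSV}.
Its linear equations look very special, since only their right-hand side depends on the form.
Scheiderer \cite{Sch} showed that the Gram spectrahedron of a rational form can be nonempty without having a rational point, and Laplagne \cite{Lap} found a strictly positive form of this kind.
We show that Gram spectrahedra of quartics are arbitrary compact spectrahedra.

\paragraph{Convex forms}
Blekherman \cite{Ble} observed that forms of even degree which are nearly constant and positive on the sphere are convex.
He deduced from volume estimates that some convex forms are not SoS.
Saunderson \cite{Sau} gave an explicit quartic example.
We show that every quartic form can be transformed into a nearly constant one that is SoS exactly when the original form is.

\subsection{Contributions and outline}

Our main result is the following lower bound, stated precisely in Theorem~\ref{th:main}.

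\begin{theorem}[Main result, informal version]
Fix an order $r\ge2$.
For rational data, deciding \eqref{eq:check} exactly is polynomial-time equivalent to semidefinite feasibility.
This remains so for strongly convex quartics on the unit ball with minimizer $\hat x=0$, for which Newton's method converges quadratically from every feasible point.

Deciding whether a convex quartic form is SoS has the same complexity.
\end{theorem}

The closest earlier results that we know concern other decision problems.
Ahmadi and Zhang \cite{AZ} reduced semidefinite feasibility to the existence of a second-order point of a cubic; there, the point is unknown.
Vargas \cite{Var} proved that it is NP-hard to decide whether \emph{some} order of the hierarchy is exact.
Note also that, at fixed order, $\rho_r$ can be \emph{approximated} in polynomial time under conditions that hold for the ball \cite{GPS}.

Section~\ref{sec:check} treats order one, and compares checking with solving at higher orders.
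Section~\ref{sec:gram} encodes an LMI in a quartic form, and Section~\ref{sec:convex} makes this form nearly constant on the sphere.
Section~\ref{sec:main} assembles the lower bound.
Section~\ref{sec:cert} draws consequences for certificates that need no complexity assumption.

\paragraph{Notations}
We write $\R[x]_d$ for the polynomials of degree at most $d$, and $|p|_1$ for the sum of the absolute values of the coefficients of $p$.
The norm $\|\cdot\|$ is Euclidean on variables, including those arranged in a matrix, and is the operator norm on linear and multilinear maps.
For a quartic form $p$, we let
$\Gram(p)=\{G\succeq0: p=\mathbf m^\top G\,\mathbf m\}$,
where $\mathbf m$ lists the quadratic monomials.
Thus $p$ is SoS if and only if $\Gram(p)\neq\emptyset$.
Running times refer to the Turing model.

\section{Checking optimality with moment relaxations}\label{sec:check}

In this section, we define the check and explain why order one is special.

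The constraints are assumed to be nonconstant, and we set $r_i=\lceil(\deg g_i)/2\rceil$.
When $2r$ bounds all degrees in \eqref{eq:POP}, the value $\rho_r$ of the \emph{order-$r$ relaxation} is the infimum of $L(f)$ over the linear functionals $L$ on $\R[x]_{2r}$ such that
\begin{equation}\label{eq:rel}
\begin{aligned}
  L(1)=1,\qquad L(b^2)&\ge0 &&\text{for } b\in\R[x]_r,\\
  L(g_ib^2)&\ge0 &&\text{for } b\in\R[x]_{r-r_i},\ i\in\I,\\
  L(g_ib)&=0 &&\text{for } b\in\R[x]_{2r-2r_i},\ i\in\E.
\end{aligned}
\end{equation}
The relaxation is \emph{exact} if $\rho_r=f^\star$.

\begin{definition}[Optimality check]
The \emph{order-$r$ check} takes a POP with rational coefficients and a rational feasible point $\hat x$, and asks whether $\rho_r=f(\hat x)$.
\end{definition}

Let $\Lag=f-\sum_i\lambda_ig_i$ be the Lagrangian.
The linear independence constraint qualification (LICQ) holds at $\hat x$ if the gradients of the active constraints, equalities included, are independent.
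We call $\hat x$ \emph{nondegenerate} if, in addition, it is a KKT point, the active inequalities have positive multipliers, and $\nabla^2_{xx}\Lag$ is positive definite on the orthogonal complement of the active gradients.
A unique global minimizer that is nondegenerate satisfies the conditions imposed on it in \cite[Th.~5.1]{ABKMT}.

The next criterion is standard; see \cite{MLD} for its use as a sufficient condition in power systems.

\begin{proposition}[Order one]\label{prop:one}
Let $f$ and the $g_i$ have degree at most two, and let the LICQ hold at a feasible point $\hat x$.
Then $\rho_1=f(\hat x)$ if and only if $\hat x$ is a KKT point whose unique multiplier satisfies $\nabla^2_{xx}\Lag\succeq0$.
On such inputs, the order-one check takes polynomial time.
\end{proposition}

\begin{proof}
Under the stated condition, $\Lag-f(\hat x)$ is a convex quadratic that vanishes at $\hat x$ together with its gradient.
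It is thus SoS, and $L(f)\ge L(\Lag)\ge f(\hat x)$ for every feasible $L$.

Conversely, let $\rho_1=f(\hat x)$.
Then $\hat x$ is a minimizer, hence a KKT point.
Fix a vector $v$.
By the LICQ, for small $\epsilon>0$ there is $x_\epsilon=\hat x+O(\epsilon)$ such that $g_i(x_\epsilon)+\frac\epsilon2v^\top\nabla^2g_i\,v=0$ for all active $i$.
Let $L$ be the average of the evaluations at $x_\epsilon\pm\sqrt\epsilon\,v$.
It vanishes on the active constraints and is positive on the others, so it is feasible.
Hence
\[
  f(\hat x)\le L(f)=L(\Lag)=f(\hat x)+\tfrac\epsilon2\,v^\top\nabla^2_{xx}\Lag\,v+O(\epsilon^2),
\]
which gives $v^\top\nabla^2_{xx}\Lag\,v\ge0$.
The criterion is tested by Gaussian elimination.
\end{proof}

At order one, the inactive constraints play no role in the check.
At higher orders they can carry an arbitrary problem.
Consider a POP with inequalities only; splitting each equality into two inequalities does not change \eqref{eq:rel}.
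Given $\kappa\in\R$, we add one variable $s$ and form
\begin{equation}\label{eq:plant}
\begin{aligned}
  \min_{x,s}\quad&\tilde f=f(x)+(\kappa-f(0))s\\
  \text{s.t.}\quad&\tilde g_i=g_i(x)+(1-g_i(0))s\ge0\quad(i\in\I),\\
  &sx_1=\dots=sx_n=s^2-s=0 .
\end{aligned}
\end{equation}
The feasible set consists of the original one, placed at $s=0$, and of the point $(0,1)$, which has value $\kappa$.
At this point the inequalities are inactive and the Jacobian of the equalities is the identity.
It is therefore a nondegenerate local minimizer.

\begin{proposition}[Checking versus solving]\label{prop:plant}
Assume that one constraint is $R-\|x\|^2\ge0$ with $R>0$, that $2r\ge\deg f$, and that $r>r_i$ for all $i$.
Then the order-$r$ relaxation of \eqref{eq:plant} has value $\min(\rho_r,\kappa)$.
\end{proposition}

\begin{proof}
Evaluation at $(0,1)$ is feasible, and so is $b\mapsto L(b(\cdot,0))$ for every $L$ satisfying \eqref{eq:rel}.
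The value is thus at most $\min(\rho_r,\kappa)$.

Conversely, let $\tilde L$ be feasible and set $\theta=\tilde L(s^2)\ge0$.
By the equalities, $\tilde L$ takes the value $\theta$ on all positive powers of $s$, and vanishes on the monomials divisible by some $sx_j$.
With $L(b)=\tilde L(b)-\theta b(0)$ for $b\in\R[x]_{2r}$, this means that
\[
  \tilde L(b)=L(b(\cdot,0))+\theta\,b(0,1)\qquad\text{for all } b\in\R[x,s]_{2r}.
\]
For $b\in\R[x]_{r-r_i}$, the polynomial $\tilde b=b-b(0)s$ vanishes at $(0,1)$.
Its degree is at most $r-r_i$, because $r-r_i\ge1$.
Hence $L(g_ib^2)=\tilde L(\tilde g_i\tilde b^2)\ge0$.
In the same way, $L(b^2)\ge0$ for $b\in\R[x]_r$, and in particular $L(1)=1-\theta\ge0$.

If $\theta<1$, then $L/(1-\theta)$ satisfies \eqref{eq:rel}, and $\tilde L(\tilde f)=L(f)+\theta\kappa\ge(1-\theta)\rho_r+\theta\kappa$.
If $\theta=1$, the ball constraint shows, by induction on the degree, that $L$ vanishes on the squares of all monomials of degree at most $r$.
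Then $L=0$ by the Cauchy--Schwarz inequality, and $\tilde L(\tilde f)=\kappa$.
\end{proof}

Under these assumptions, the check at $(0,1)$ decides whether $\rho_r\ge\kappa$.
Bisection then approximates $\rho_r$ with logarithmically many checks, at the same order and with one more variable.
The next sections show that relaxations of order two or more are themselves as hard as arbitrary SDPs, already for very well-behaved problems.

\section{Spectrahedra as sets of Gram matrices}\label{sec:gram}

In this section, we realize the set
\[
  S=\{t\in\R^m: A(t)\succeq0,\ \|t\|\le1\}
\]
as a Gram spectrahedron.
Up to scaling, every compact spectrahedron has this form.

Fix $d\ge1$.
The variables are a scalar $w$ and a vector $\xi=(X,u,v)$, with $X\in\R^{N\times d}$ and $u,v\in\R^m$.
We set $a_i(X)=\tr(X^\top A_iX)$ and
\begin{equation}\label{eq:p}
\begin{gathered}
  q_0=a_0(X)+\|u\|^2+\|v\|^2,\qquad q_i=a_i(X)+2u_iv_i\quad(1\le i\le m),\\
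  p=w^4+2w^2q_0+\sum_{i=1}^mq_i^2 .
\end{gathered}
\end{equation}
For every $t\in\R^m$ we have
\begin{equation}\label{eq:identity}
  p=(1-\|t\|^2)w^4+\sum_{i=1}^m(q_i-t_iw^2)^2+2w^2\Big(q_0+\sum_{i=1}^mt_iq_i\Big),
\end{equation}
which is a sum of squares when $t\in S$.
The terms $u_iv_i$ serve to exclude all other decompositions.

\begin{lemma}[Quadrics through the zero set]\label{lem:rigid}
A quadratic form in $\xi$ that vanishes on the real set $Z=\{q_1=\dots=q_m=0\}$ is a linear combination of $q_1,\dots,q_m$.
\end{lemma}

\begin{proof}
Give $u_i$ the weight $e_i\in\mathbb Z^m$, $v_i$ the weight $-e_i$, and $X$ the weight $0$.
The set $Z$ is invariant under the scalings $(u_i,v_i)\mapsto(\lambda_iu_i,v_i/\lambda_i)$, so each weight component of the form vanishes on $Z$.

We obtain points of $Z$ by choosing $X$ freely, setting for each $i$ either $u_i$ or $v_i$ equal to $1$, and solving $q_i=0$ for the other variable.
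A component of nonzero weight is $u_i$ or $v_i$ times a linear form in $X$, or a multiple of a single monomial in $(u,v)$ that is not one of the $u_iv_i$.
Evaluation at these points shows that it is zero.

From the component of weight zero, subtract the combination of the $q_i$ that cancels the terms $u_iv_i$.
What remains depends on $X$ only and vanishes on $Z$, so it is zero.
\end{proof}

\begin{theorem}[Universality of Gram spectrahedra]\label{th:gram}
Let $A_0,\dots,A_m$ be real symmetric matrices, and let $p$ be given by \eqref{eq:p}.
\begin{enumerate}
\item The map $G\mapsto\big(-\frac12G[w^2,u_iv_i]\big)_{i\le m}$ is a bijection from $\Gram(p)$ onto $S$.
Its inverse is affine, and has rational coefficients if the $A_i$ do.
\item If $S=\emptyset$ and $d=N$, then $p$ takes a negative value.
\end{enumerate}
In particular, every compact spectrahedron in $\R^m$ defined by $N\times N$ matrices is affinely isomorphic to the Gram spectrahedron of a quartic form in $N+2m+1$ variables.
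\end{theorem}

\begin{proof}
\emph{Item i)}
Factoring a matrix $G\in\Gram(p)$ gives $p=\sum_kb_k^2$, where the coefficient vectors of the quadratic forms $b_k$ span the range of $G$.
As $p$ vanishes on $\{w=0\}\times Z$, so does each $b_k$.
By Lemma~\ref{lem:rigid}, each $b_k$ is a combination of the entries of $(w^2,w\xi,q)$, where $q=(q_1,\dots,q_m)$.
These entries are linearly independent.
So $\Gram(p)$ is identified with the set of positive semidefinite matrices
\[
  H=\begin{pmatrix}c&e^\top&-t^\top\\e&B&E\\-t&E^\top&C\end{pmatrix}
\]
that represent $p$ in this basis.
Under this identification, $G[w^2,u_iv_i]=-2t_i$.
Comparing the coefficients of $w^4,w^3,\dots,w^0$, we find that $H$ represents $p$ if and only if
\[
  c=1,\qquad e=0,\qquad \xi^\top B\xi=2\Big(q_0+\sum_it_iq_i\Big),\qquad \xi^\top Eq=0,\qquad q^\top Cq=q^\top q .
\]
Setting $X=0$ in the last equation gives $C=I$.
The terms of $\xi^\top Eq$ of degree at most one in $X$ are $2\sum_{j,i}E_{ji}\,\xi_ju_iv_i$.
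These monomials are pairwise distinct, so $E=0$.

Thus $H$ is an affine function of $t$.
It is positive semidefinite if and only if $\|t\|\le1$ and $B\succeq0$.
Since
\[
  \tfrac12\,\xi^\top B\xi=\tr\big(X^\top A(t)X\big)+\sum_i\big(u_i^2+2t_iu_iv_i+v_i^2\big),
\]
these two conditions amount to $t\in S$.

\medskip\noindent\emph{Item ii)}
We have $\max_{\|t\|\le1}\lambda_{\min}(A(t))<0$.
By the minimax theorem, there is $Y\succeq0$ of trace one such that $\max_{\|t\|\le1}\tr(A(t)Y)<0$.
Write $Y=XX^\top$ and $a=(a_1(X),\dots,a_m(X))$.
The last inequality reads $a_0(X)+\|a\|<0$.
At $u=v=0$ and $w^2=-a_0(X)$, the form equals $\|a\|^2-a_0(X)^2<0$.

The final claim is item i) with $d=1$.
\end{proof}

\begin{remark}[Relation with the literature]
Restricting the squares in a decomposition by means of real zeros is a classical device; see \cite{CLR}.
The substitution $Y=XX^\top$ is that of Burer and Monteiro \cite{BM}.
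The function $x^\top A(t)x$ also underlies the cubics of \cite{AZ}, where $t$ is a variable of the polynomial.
Here $t$ appears only in the Gram matrix.
\end{remark}

\begin{example}[A single Gram matrix]\label{ex:gram}
For Example~\ref{ex:toy} and $d=1$, we get the form in seven variables
\[
  p=w^4+w^2\big(2x_1^2+x_2^2+4x_3x_4+2u^2+2v^2\big)+\big(2x_1x_2+2x_3^2+x_4^2+2uv\big)^2 .
\]
Its only positive semidefinite Gram matrix comes from \eqref{eq:identity} with $t=1/\sqrt2$.
It is thus SoS over $\R$ and not over $\Q$, which is the phenomenon discovered in \cite{Sch}.
\end{example}

\section{Nearly constant forms from tensor powers}\label{sec:convex}

In this section, we hide an arbitrary quartic form in a small perturbation of $\|z\|^4$.
The order $r\ge2$ is fixed throughout.

\begin{definition}[Pseudo-expectation]
A \emph{pseudo-expectation} on $\R^M$ is a linear functional $\Lambda$ on $\R[y_1,\dots,y_M]_{2r}$ such that $\Lambda(1)=1$ and $\Lambda(b^2)\ge0$ for $b\in\R[y]_r$.
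We also require that its value on a monomial be rational and depend only on the parities of the exponents.
\end{definition}

We start from the following result of Grigoriev \cite{Gri} and Laurent \cite{Lau}.
It says that order $r$ does not detect that an odd number of signs cannot sum to zero.

\begin{proposition}[Parity obstruction]\label{prop:GL}
For $\nu=2r+1$, there is a pseudo-expectation $\Lambda_1$ on $\R^\nu$ such that $\Lambda_1\big((y_1+\dots+y_\nu)^2\big)=0$.
\end{proposition}

We amplify it into a subspace that is almost orthogonal to all product vectors, but contains $y\otimes y$ as far as a pseudo-expectation can tell.

\begin{proposition}[Amplification]\label{prop:amp}
For every $\eta>0$ there are a perfect square $M$, a rational orthogonal projector $P$ on $\R^M\otimes\R^M$, and a pseudo-expectation $\Lambda$ on $\R^M$ such that
\begin{enumerate}
\item $\|P(a\otimes b)\|^2\le\frac\eta2\|a\|^2\|b\|^2$ for all $a,b\in\R^M$;
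\item $\Lambda\big(\|(I-P)(y\otimes y)\|^2\big)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V=\R^\nu$, and let $W\subset V\otimes V$ be the space of symmetric matrices with constant diagonal and zero row sums.
The orthogonal projector $\Pi$ onto $W$ is rational.
The space of quadratic forms $U=\{y^\top Cy: C\in W^\perp\}$ is spanned by
\begin{equation}\label{eq:U}
  y_i^2-y_j^2\qquad\text{and}\qquad y_j(y_1+\dots+y_\nu),\qquad 1\le i,j\le\nu .
\end{equation}
For an even integer $k$, we take $M=\nu^k$, $\R^M=V^{\otimes k}$ and $P=\Pi^{\otimes k}$, identifying $V^{\otimes k}\otimes V^{\otimes k}$ with $(V\otimes V)^{\otimes k}$.

\medskip\noindent\emph{Item i)}
Since $\nu$ is odd, the forms \eqref{eq:U} have no common complex zero other than $0$.
By the Nullstellensatz, the ideal they generate contains all forms of degree $l+1$, for some $l\ge1$.
Number the factors of $V^{\otimes(l+1)}$ from $0$ to $l$.
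Let $\Pi_j$ act as $\Pi$ on the factors $0$ and $j$, and set $T=\Pi_1\cdots\Pi_l$.

We claim that $\|T\|<1$.
If $\|T\tau\|=\|\tau\|$, then $\tau$ is fixed by each of the orthogonal projectors $\Pi_j$.
As $W$ consists of symmetric matrices, $\tau$ is invariant under all transpositions $(0\,j)$, and is therefore a symmetric tensor.
So $y_{i_0}\cdots y_{i_l}\mapsto\tau_{i_0\dots i_l}$ is a well-defined linear functional on forms of degree $l+1$.
The slices of $\tau$ in the first two indices lie in $W$.
Hence this functional vanishes on the product of any element of $U$ with any monomial of degree $l-1$.
These products span all forms of degree $l+1$, so $\tau=0$.
This proves the claim.

Define $T_k=P_1\cdots P_l$ on $(\R^M)^{\otimes(l+1)}$ in the same way from $P$.
Up to the order of the tensor factors, $T_k=T^{\otimes k}$, so that $\|T_k\|=\|T\|^k$.
Let $a,b$ be unit vectors.
Write $P=\sum_jC_j\otimes D_j$ and $B=\sum_j\langle b,D_jb\rangle C_j$.
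Then $\langle a',Ba''\rangle=\langle a'\otimes b,P(a''\otimes b)\rangle$ for all $a',a''$, so $B$ is symmetric and positive semidefinite.
Moreover,
\[
  T_k=\sum_{j_1,\dots,j_l}(C_{j_1}\cdots C_{j_l})\otimes D_{j_1}\otimes\dots\otimes D_{j_l}.
\]
With Jensen's inequality, this gives
\[
  \|T\|^k\ \ge\ \big\langle a\otimes b^{\otimes l},T_k(a\otimes b^{\otimes l})\big\rangle
  =\langle a,B^la\rangle\ \ge\ \langle a,Ba\rangle^l=\|P(a\otimes b)\|^{2l}.
\]
It suffices to choose $k$ such that $\|T\|^{k/l}\le\eta/2$.

\medskip\noindent\emph{Item ii)}
Define $\Lambda$ by substituting $y=y^{(1)}\otimes\dots\otimes y^{(k)}$ and applying $\Lambda_1$ in each block of variables $y^{(j)}\in V$.
A polynomial of degree at most $r$ in $y$ has degree at most $r$ in each block.
On such polynomials, the moment matrix is a Kronecker power of that of $\Lambda_1$, hence positive semidefinite.
Normalization, rationality and the parity condition are inherited, so $\Lambda$ is a pseudo-expectation.

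The quadratic forms $b$ with $\Lambda_1(b^2)=0$ make up a linear space, which contains \eqref{eq:U} by Proposition~\ref{prop:GL} and the parity condition.
For $y\in V$, the polynomial $\|(I-\Pi)(y\otimes y)\|^2$ is a sum of squares of elements of $U$.
Thus $\Lambda_1(\|\Pi(y\otimes y)\|^2)=\Lambda_1(\|y\|^4)=\nu^2$.
Taking the product over the $k$ blocks, we obtain $\Lambda(\|P(y\otimes y)\|^2)=M^2=\Lambda(\|y\|^4)$, as required.
\end{proof}

Now let $p$ be a nonzero rational quartic form on $\R^n$, and let $\eta>0$ be rational.
The new variable is a matrix $z\in\R^{n\times M}$, with rows $z_1,\dots,z_n$ and first column $z^1$.
With $\varepsilon=\eta/(2|p|_1)$, we define
\begin{equation}\label{eq:h}
  h(z)=\varepsilon\,p(z^1)-\sum_{i,j=1}^n\|P(z_i\otimes z_j)\|^2 ,
\end{equation}
and we consider the problem
\begin{equation}\label{eq:ball}
  \min_z\ f(z)=\|z\|^2+h(z)\quad\text{s.t.}\quad1-\|z\|^2\ge0 .
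\end{equation}
An \emph{order-two certificate} is a pair of positive semidefinite Gram matrices, in the monomial bases, for polynomials $\sigma_0\in\R[z]_4$ and $\sigma_1\in\R[z]_2$ such that
\begin{equation}\label{eq:cert}
  f=\sigma_0+\sigma_1\,(1-\|z\|^2).
\end{equation}
These are the dual solutions that prove $\rho_2=f(0)$.
We denote their set by $\Cert$.

\begin{theorem}[Transfer to nearly constant forms]\label{th:transfer}
For fixed $r$ and $\eta$, the form $h$ is computable from $p$ in polynomial time, and the following hold:
\begin{enumerate}
\item $|h(z)|\le\eta\|z\|^4$ for all $z$;
\item $\|z\|^4+h$ is SoS if and only if $p$ is;
\item for problem \eqref{eq:ball}, $\rho_2=\rho_r=0$ if $p$ is SoS, and $\rho_r<0$ if $p$ takes a negative value;
\item there are rational affine maps $\Gram(p)\to\Cert$ and $\Cert\to\Gram(p)$, computable in polynomial time, whose composition is the identity of $\Gram(p)$.
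\end{enumerate}
\end{theorem}

\begin{proof}
The objects $M$, $P$ and $\Lambda$ do not depend on $p$, which gives the running time.

\medskip\noindent\emph{Item i)}
Both terms of \eqref{eq:h} are at most $\frac\eta2\|z\|^4$ in absolute value, by the choice of $\varepsilon$ and by Proposition~\ref{prop:amp}~i).

\medskip\noindent\emph{Item ii)}
Since $\sum_{i,j}\|z_i\otimes z_j\|^2=\|z\|^4$, the form $\tilde p=\|z\|^4+h$ satisfies
\begin{equation}\label{eq:ptilde}
  \tilde p=\varepsilon\,p(z^1)+\sum_{i,j}\|(I-P)(z_i\otimes z_j)\|^2,\qquad f=\tilde p+\|z\|^2(1-\|z\|^2).
\end{equation}
So $\tilde p$ is SoS if $p$ is.
For the converse, define a linear map $\Theta:\R[z]_{2r}\to\R[x]_{2r}$ by
\[
  (\Theta F)(x)=\Lambda\Big(F\big(xy^\top/\sqrt M\big)\Big),
\]
where $\Lambda$ acts on $y$.
The parity condition and Proposition~\ref{prop:amp}~ii) give
\begin{equation}\label{eq:theta}
  \Theta1=1,\qquad\Theta(\|z\|^2F)=\|x\|^2\,\Theta F\quad(F\in\R[z]_{2r-2}),\qquad\Theta\tilde p=\varepsilon M^{-2}p .
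\end{equation}
By an $LDL^\top$ factorization, the moment matrix $(\Lambda(y^{\beta+\beta'}))_{|\beta|,|\beta'|\le r}$ equals $\sum_jc_j\ell_j\ell_j^\top$, with rational numbers $c_j>0$ and rational vectors $\ell_j$.
For $F\in\R[z]_r$, expand $F(xy^\top/\sqrt M)=\sum_\beta F_\beta(x)y^\beta$, and set $\Theta_jF=\sum_\beta\ell_{j,\beta}F_\beta$.
The maps $\Theta_j$ are linear and rational, they do not increase degrees, and
\begin{equation}\label{eq:squares}
  \Theta(F^2)=\sum_jc_j\,(\Theta_jF)^2 .
\end{equation}
By \eqref{eq:theta} and \eqref{eq:squares}, $p$ is SoS if $\tilde p$ is.

\medskip\noindent\emph{Item iii)}
If $p$ is SoS, then \eqref{eq:ptilde} is a certificate, so $0\le\rho_2\le\rho_r\le f(0)=0$.
If $p(\bar x)<0$ for a unit vector $\bar x$, let $L(F)=(\Theta F)(\bar x)$.
This functional satisfies \eqref{eq:rel} by \eqref{eq:theta} and \eqref{eq:squares}, and $L(f)=\varepsilon M^{-2}p(\bar x)<0$.

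\medskip\noindent\emph{Item iv)}
The first map is read from \eqref{eq:ptilde}, with $\sigma_0=\tilde p$ and $\sigma_1=\|z\|^2$.
For the second, apply $\Theta$ to \eqref{eq:cert}.
On the unit sphere we get $\varepsilon M^{-2}p=\Theta\sigma_0$.
By \eqref{eq:squares}, the right-hand side is a positive combination of squares $(b_0+b_1+b_2)^2$, where $b_i$ is a form of degree $i$.
Replace each such square by
\begin{equation}\label{eq:homog}
  (b_0\|x\|^2+b_2)^2+\sum_{i=1}^n(x_ib_1)^2 ,
\end{equation}
which on the sphere is its average over $\pm x$.
Since $p$ is even, the resulting quartic form agrees with $\varepsilon M^{-2}p$ on the sphere, hence everywhere.
On Gram matrices, each of the operations \eqref{eq:squares} and \eqref{eq:homog} is a positive rational combination of congruences by rational matrices.
Their composition, divided by $\varepsilon M^{-2}$, is the second map.

It remains to compose the two maps.
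An entry $F$ of $(I-P)(z_i\otimes z_{i'})$ has $\Theta(F^2)=0$, so that $\Theta_jF=0$ for all $j$.
For $F=b(z^1)$ with $b$ a quadratic form, we have $\Theta_jF=\ell_{j,2e_1}b/M$, and $\sum_jc_j\ell_{j,2e_1}^2=\Lambda(y_1^4)=1$.
Finally, \eqref{eq:homog} does not alter squares of quadratic forms.
We thus recover the Gram matrix we started from.
\end{proof}

\begin{remark}[Relation with the literature]
The use of tensor powers is borrowed from quantum information.
Beigi and Shor \cite{BS} used them to build states that pass the partial transpose test and are far from separable.
Lancien and Winter \cite{LW} proved, for complex spaces, an exponential decay of the kind stated in Proposition~\ref{prop:amp}~i).
Here these ideas provide a rational, nearly constant form that lies exactly on the boundary of the SoS cone, namely \eqref{eq:ptilde} with $\varepsilon=0$.
This is why an arbitrarily small multiple of $p$ decides the outcome.
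\end{remark}

\begin{example}[A hidden irrational number]
Take $p$ from Example~\ref{ex:gram}.
Problem \eqref{eq:ball} then has rational data and an exact second relaxation.
By item iv), a fixed rational linear combination of the entries of every order-two certificate equals $1/\sqrt2$.
\end{example}

\section{A lower bound for the optimality check}\label{sec:main}

In this section, we reduce semidefinite feasibility to the check.

\subsection{Description of the reduction}

The reduction moves the solutions of an LMI into the unit ball, and then applies \eqref{eq:p} with $d=N$, followed by \eqref{eq:h}.
The first step uses repeated squaring, as in \cite{Ram,TV}, and a consequence of the bounds of \cite{GV,BR}.

\begin{proposition}[Size of solutions]\label{prop:size}
There is an integer constant $c$ with the following property.
If a system of equations and weak inequalities of degree at most two, with rational coefficients and total bit length $\ell\ge2$, has a real solution, then it has one of norm at most $2^{2^{\ell^c}}$.
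\end{proposition}

\paragraph{Normalizing the LMI}
Apply this bound to the system $A(t)=XX^\top$.
We obtain an integer $k\ge1$, polynomial in the size of the input, such that \eqref{eq:LMI} is infeasible or has a solution of norm at most $2^{2^{k-1}}$.
Consider the conditions
\begin{gather}
  \delta_1\ge\tfrac14,\qquad\delta_{j+1}\ge\delta_j^2\quad(1\le j<k),\label{eq:chain}\\
  \delta_kA_0+\tau_1A_1+\dots+\tau_mA_m\succeq0 .\label{eq:homLMI}
\end{gather}
They form an LMI in $(\delta,\tau)$, with a $2\times2$ block for each quadratic inequality.
Any solution has $\delta_k\ge2^{-2^k}>0$, so that $\tau/\delta_k$ solves \eqref{eq:LMI}.
Conversely, a solution $t$ of \eqref{eq:LMI} of norm at most $2^{2^{k-1}}$ gives the solution $\delta_j=2^{-2^j}$, $\tau=\delta_kt$, for which $\|\delta\|^2\le\frac18$ and $\|\tau\|\le\frac12$.
We may therefore assume that the LMI is \emph{normalized}: it is infeasible, or it has a solution in the unit ball.

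\subsection{Hardness guarantees}

We recall the notions from point estimation used in \cite[Sec.~4]{ABKMT}.
A point $z_0$ is an \emph{approximate zero} of a square polynomial system $F$, with associated zero $\zeta$, if its Newton iterates are defined and satisfy $\|z_i-\zeta\|\le2^{1-2^i}\|z_0-\zeta\|$.
Smale's invariant is $\alpha=\beta\gamma$, where
\[
  \beta(F,z)=\|DF(z)^{-1}F(z)\|,\qquad
  \gamma(F,z)=\sup_{j\ge2}\big\|DF(z)^{-1}D^jF(z)/j!\big\|^{1/(j-1)} .
\]
The threshold of the $\alpha$-test is $\frac14(13-3\sqrt{17})>\frac18$.

\begin{theorem}[Hardness of the optimality check]\label{th:main}
Fix an integer $r\ge2$ and a rational number $0<\eta\le1/200$.
From a rational LMI, one can compute in polynomial time a rational quartic form $h$ with $|h(z)|\le\eta\|z\|^4$, and a rational POP $\mathcal Q$ of degree two with a rational point $\hat x$, such that the following hold.
\begin{enumerate}
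\item The origin is the unique global minimizer of \eqref{eq:ball}, it is nondegenerate, and $f$ is strongly convex on the ball.
Every feasible $z$ satisfies $\alpha(\nabla f,z)\le\frac18$, and is an approximate zero of $\nabla f$ with associated zero $0$.
Moreover, $\rho_r=f(0)$ if and only if the LMI is feasible.
\item The form $\|z\|^4+h$ is convex.
It is SoS if and only if the LMI is feasible.
\item The feasible set of $\mathcal Q$ is compact, all its relaxations of order at least two are exact, and $\hat x$ is a nondegenerate local minimizer.
If the LMI is feasible, then $\hat x$ is the unique global minimizer.
Otherwise, it is not a global minimizer.
\end{enumerate}
Conversely, the order-$r$ check and the SoS property of a rational quartic form are each decided, in polynomial time, by one call to semidefinite feasibility.
\end{theorem}

We comment on the scope of this result.
\begin{itemize}
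\item Item i) shows that the difficulty of the check does not come from the conditioning of the POP at its minimizer.
On these instances, Newton's method needs no first phase at all.
\item Item iii) applies to stopping tests of any kind.
Suppose that a test accepts only global minimizers, and accepts a unique nondegenerate global minimizer whenever the second relaxation is exact.
Then one call to it decides semidefinite feasibility.
\item By item iii) and Proposition~\ref{prop:one}, the threshold for quadratic problems under the LICQ lies exactly between orders one and two.
\item The lower bound is relative: it excludes a polynomial-time exact check unless semidefinite feasibility is in P.
For checks up to a tolerance, the relevant comparison is Proposition~\ref{prop:plant}.
\end{itemize}

The proof relies on one more estimate.

\begin{lemma}[Newton's method on the ball]\label{lem:newton}
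Let $h$ be a quartic form with $|h(z)|\le\eta\|z\|^4$, where $\eta\le1/200$, and let $f=\|z\|^2+h$.
Then $\|z\|^4+h$ is convex.
If $\|z\|\le1$, then $\nabla^2f(z)\succeq1.94\,I$ and $\alpha(\nabla f,z)\le\frac18$, and $z$ is an approximate zero of $\nabla f$ with associated zero $0$.
\end{lemma}

\begin{proof}
By a theorem of Banach \cite{Ban}, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.
Therefore
\[
  \|D^jh(z)\|\le\frac{4!}{(4-j)!}\,\eta\,\|z\|^{4-j}\qquad(1\le j\le4).
\]
The Hessian of $\|z\|^4$ is at least $4\|z\|^2I$ and $12\eta<4$, which gives convexity.

Let $F=\nabla f$ and $\|z\|\le1$.
Then $DF(z)\succeq(2-12\eta)I\succeq1.94\,I$, and
\[
  \beta\le\frac{2+4\eta}{1.94}<1.05,\qquad
  \gamma\le\max\Big\{\frac{12\eta}{1.94},\Big(\frac{4\eta}{1.94}\Big)^{1/2}\Big\}<0.11 .
\]
Hence $\alpha<\frac18$.
By Euler's identity, $\nabla^2h(z)z=3\nabla h(z)$, so the Newton iterate of $z$ is $2DF(z)^{-1}\nabla h(z)$.
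Its norm is at most $8\eta\|z\|^3/1.94\le\frac12\|z\|^2$.
The inequality $\|z_i\|\le2^{1-2^i}\|z_0\|$ follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We normalize the LMI, so that it is feasible if and only if $S\ne\emptyset$.

\medskip\noindent\emph{Items i) and ii)}
Let $p$ be given by \eqref{eq:p} with $d=N$, and $h$ by \eqref{eq:h}.
By Theorem~\ref{th:gram}, $p$ is SoS if the LMI is feasible, and takes a negative value otherwise.
Theorem~\ref{th:transfer} then gives both equivalences.
On the ball we have $f\ge(1-\eta)\|z\|^2$, so the origin is the unique minimizer.
It is nondegenerate, since the constraint is inactive there and $\nabla^2f(0)=2I$.
The remaining claims are Lemma~\ref{lem:newton}.

\medskip\noindent\emph{Item iii)}
With $X\in\R^{N\times N}$, let
\begin{equation}\label{eq:mu}
  \mu=\min\Big\{a_0(X)+\sum_{i=1}^mu_i\ :\ \|X\|^2\le1,\ \ u_i\ge\pm a_i(X)\ \ (1\le i\le m)\Big\}.
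\end{equation}
If $t\in S$, the objective is at least $\tr(X^\top A(t)X)\ge0$, so $\mu=0$.
If the LMI is infeasible, the minimax argument of Theorem~\ref{th:gram}, with the cube $[-1,1]^m$ in place of the ball, gives $\mu<0$.
In that case, the constraints of \eqref{eq:mu} remain solvable when we add two variables $e,e'$ and the conditions
\[
  e=-a_0(X)-\sum_iu_i,\qquad e'\ge0,\qquad ee'\ge1 .
\]
Proposition~\ref{prop:size} gives a solution with a bounded $e'$, and $\mu\le-1/e'$.
We can thus compute a polynomially bounded integer $k$ such that either $\mu=0$ or $\mu<-2^{-2^k}$.

Add to \eqref{eq:mu} new variables $\delta_1,\dots,\delta_k$ subject to \eqref{eq:chain}, and add $\delta_k$ to the objective.
Add also the constraint $\|(X,u,\delta)\|^2\le2+\sum_i\tr(A_i^2)$, which keeps an optimal point feasible.
The resulting quadratic problem has value $\mu+2^{-2^k}$.
This is positive if the LMI is feasible, and negative otherwise.

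All its relaxations are exact.
Indeed, let $L$ be feasible for one of them.
The matrix $L(XX^\top)$ is positive semidefinite with trace at most one.
Factoring it gives, together with $L(u)$, a feasible point of \eqref{eq:mu} of value $L(a_0+\sum_iu_i)$, so this value is at least $\mu$.
Also, $L(\delta_1)\ge\frac14$ and $L(\delta_{j+1})\ge L(\delta_j^2)\ge L(\delta_j)^2$, so that $L(\delta_k)\ge2^{-2^k}$.

Let $\mathcal Q$ be obtained from this problem by \eqref{eq:plant} with $\kappa=0$, and let $\hat x=(0,1)$.
The minimum of $\mathcal Q$ is $\min(\mu+2^{-2^k},0)$, and by Proposition~\ref{prop:plant} this is the value of each relaxation of order at least two.
The point $\hat x$ has value $0$, while the best other feasible point has value $\mu+2^{-2^k}$.
The claims follow.

\medskip\noindent\emph{Converse.}
The set $\Gram(p)$ is described by an LMI of polynomial size.
The order-$r$ check fails if and only if some $L$ satisfying \eqref{eq:rel} has $L(f)<f(\hat x)$.
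This is the feasibility of \eqref{eq:rel} together with
$\left(\begin{smallmatrix}f(\hat x)-L(f)&1\\1&e\end{smallmatrix}\right)\succeq0$,
where $e$ is a new variable.
For fixed $r$, this LMI has polynomial size.
\end{proof}

\section{Consequences for exact certificates}\label{sec:cert}

In this section, we consider stopping tests that must output an order-two certificate.
For them, the construction gives unconditional lower bounds.
We fix $r=2$ and $\eta=1/200$, so that Lemma~\ref{lem:newton} applies to all the problems below.

\begin{corollary}[Arithmetic of certificates]\label{cor:cert}
There are problems \eqref{eq:ball} with rational data, unique minimizer $0$ and exact second relaxation, with the following properties.
\begin{enumerate}
\item For every irrational real algebraic number $\omega$, there is such a problem that has an order-two certificate with entries in a field $K\subset\R$ if and only if $\omega\in K$.
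\item For every $m\ge1$, there is such a problem of bit length $m^{O(1)}$ that has rational order-two certificates, all of bit length $2^{\Omega(m)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{th:gram}~i) and \ref{th:transfer}~iv) provide rational affine maps $S\to\Cert$ and $\Cert\to S$, computable in polynomial time.
It is therefore enough to find LMIs whose sets $S$ have the stated properties.

\medskip\noindent\emph{Item i)}
Let $\chi$ be the minimal polynomial of $\omega$.
Choose $\phi\in\Q[x]$ positive at $\omega$ and negative at the other real roots of $\chi$.
Consider the linear functionals $L$ on $\R[x]/(\chi)$ such that $L(1)=1$, $L(b^2)\ge0$ and $L(\phi b^2)\ge0$ for all $b$.
This algebra is a product of copies of $\R$ and $\mathbb C$.
Every element of a factor $\mathbb C$ is a square, so $L$ vanishes on these factors, and is a convex combination of evaluations at real roots.
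The condition involving $\phi$ leaves only the evaluation at $\omega$.
In the coordinates $t_j=cL(x^j)$, for $1\le j<\deg\chi$ and a small rational $c>0$, the conditions form a rational LMI.
Its set $S$ is the single point $c(\omega,\omega^2,\dots)$.

\medskip\noindent\emph{Item ii)}
Take Khachiyan's system $t_1\ge2$, $t_{j+1}\ge t_j^2$ for $1\le j<m$ (see \cite{Ram}), and normalize it by \eqref{eq:chain}--\eqref{eq:homLMI}.
Its solution of least norm, $t_j=2^{2^{j-1}}$, gives a rational point of $S$.
At every point of $S$ we have $\tau_m/\delta_k\ge2^{2^{m-1}}$ and $\tau_m\le1$.
Hence $0<\delta_k\le2^{-2^{m-1}}$, and a rational $\delta_k$ needs at least $2^{m-1}$ bits.
\end{proof}

\begin{remark}[Relation with the literature]
O'Donnell \cite{OD} and Raghavendra and Weitz \cite{RW} force long SoS certificates by means of systems of constraints that make the coefficients huge.
In Corollary~\ref{cor:cert}, the only constraint is the unit ball, and it is inactive at the minimizer.
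The corollary concerns order two; it does not exclude simpler certificates of higher order.
\end{remark}

\section{Conclusions}

We have determined the complexity of the moment-based stopping test proposed in \cite{ABKMT}, in its exact form.
It is a linear algebra computation for quadratic problems at order one under the LICQ, and it is equivalent to semidefinite feasibility at every fixed higher order.
Knowing the minimizer does not change this, even when the objective is strongly convex and Newton's method converges quadratically from the whole feasible set.
Our instances are not power-flow problems, and the constant $M$ in their dimension has not been optimized.
Whether the structure of optimal power flow allows a cheaper check at order two remains open.

\begin{thebibliography}{99}
\small
\bibitem{AZ} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Adv. Math.}, 397, 2022.
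\bibitem{ABKMT} J.~Aspman, G.~Bareilles, V.~Kungurtsev, J.~Mare\v{c}ek and M.~Tak\'a\v{c}. Hybrid methods in polynomial optimisation. arXiv:2305.16122, 2023.
\bibitem{Ban} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7, 1938.
\bibitem{BR} S.~Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. \emph{J. Symbolic Comput.}, 45, 2010.
\bibitem{BS} S.~Beigi and P.~W. Shor. Approximating the set of separable states using the positive partial transpose test. \emph{J. Math. Phys.}, 51, 2010.
\bibitem{Ble} G.~Blekherman. Convex forms that are not sums of squares. arXiv:0910.0656, 2009.
\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95, 2003.
\bibitem{CLR} M.~D. Choi, T.~Y. Lam and B.~Reznick. Sums of squares of real polynomials. \emph{Proc. Sympos. Pure Math.}, 58, 1995.
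\bibitem{CPSV} L.~Chua, D.~Plaumann, R.~Sinn and C.~Vinzant. Gram spectrahedra. \emph{Contemp. Math.}, 697, 2017.
\bibitem{GPS} S.~Gribling, S.~Polak and L.~Slot. A note on the computational complexity of the moment-SOS hierarchy for polynomial optimization. arXiv:2305.14944, 2023.
\bibitem{Gri} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, 10, 2001.
\bibitem{GV} D.~Grigoriev and N.~Vorobjov. Solving systems of polynomial inequalities in subexponential time. \emph{J. Symbolic Comput.}, 5, 1988.
\bibitem{LW} C.~Lancien and A.~Winter. Flexible constrained de Finetti reductions and applications. \emph{J. Math. Phys.}, 58, 2017.
\bibitem{Lap} S.~Laplagne. Sum of squares decomposition of positive polynomials with rational coefficients. Preprint, 2023.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
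\bibitem{Lau} M.~Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. \emph{Math. Oper. Res.}, 28, 2003.
\bibitem{MLD} D.~K. Molzahn, B.~C. Lesieutre and C.~L. DeMarco. A sufficient condition for global optimality of solutions to the optimal power flow problem. \emph{IEEE Trans. Power Syst.}, 29, 2014.
\bibitem{OD} R.~O'Donnell. SOS is not obviously automatizable, even approximately. In \emph{ITCS}, 2017.
\bibitem{RW} P.~Raghavendra and B.~Weitz. On the bit complexity of sum-of-squares proofs. In \emph{ICALP}, 2017.
\bibitem{Ram} M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.}, 77, 1997.
\bibitem{Sau} J.~Saunderson. A convex form that is not a sum of squares. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{Sch} C.~Scheiderer. Sums of squares of polynomials with rational coefficients. \emph{J. Eur. Math. Soc.}, 18, 2016.
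\bibitem{TV} S.~P. Tarasov and M.~N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Appl. Math.}, 156, 2008.
\bibitem{Var} L.~F. Vargas. On the hardness of deciding the finite convergence of Lasserre hierarchies. arXiv:2401.12613, 2024.
\bibitem{Xu} S.~Xu, R.~Ma, D.~K. Molzahn, H.~Hijazi and C.~Josz. Verifying global optimality of candidate solutions to polynomial optimization problems using a determinant relaxation hierarchy. arXiv:2101.00621, 2021.
\end{thebibliography}

\end{document}
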